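# Jumping Fluid Models at Generic Arrival Rates: A Sharp Tail Threshold for Max-Weight Dynamics under I.I.D. Power-Law Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arrival stream has *tail exponent* $\gamma$ if its moments are finite below order $1+\gamma$ and infinite above it. Sharifnassab and Tsitsiklis characterized a robust form of delay stability in single-hop Max-Weight networks through jumping fluid (JF) trajectories with perturbed, time-varying rates. We consider a fixed network with independent i.i.d. power-law streams, whose rate vector lies in the interior of the capacity region. We ask whether the unperturbed JF model decides delay stability at almost every such rate.

The answer changes at $\sqrt2-1$. If all tail exponents exceed $\sqrt2-1$, the unperturbed JF condition is necessary and sufficient in every network, at all rates outside finitely many hyperplanes. For every $\gamma\in(0,\sqrt2-1]$, we construct a network whose finite tail exponents all equal $\gamma$, and an open set of rates on which the condition holds but the queue is delay unstable. In that network, the $p$th moment of the queue is bounded exactly when $p<\gamma(2+\gamma)$. The construction also disproves two conjectures of Sharifnassab and Tsitsiklis, including the generic equivalence of the unperturbed JF condition and robust delay stability.

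## 1. Introduction

Under Max-Weight scheduling, a queue with light-tailed traffic can have an unbounded mean backlog, because it competes with queues that receive large bursts. Markakis, Modiano, and Tsitsiklis [9] used fluid trajectories started by a single burst to detect this effect. Sharifnassab and Tsitsiklis [11] showed that several bursts may be needed. They introduced *jumping fluid* (JF) models, in which the tail exponents set a budget on the number of jumps.

The theorem in [11] concerns *robust* delay stability, a worst case over distributions and over time-varying rates. When the robust condition fails, it does not say whether a given network with given i.i.d. traffic is delay stable. The natural test for such a system is the *nominal* JF condition, which uses only the actual arrival rate. Appendix A of [11] observes that this test can give the wrong answer at special rates, and conjectures that it agrees with robust delay stability at almost every rate. The test would then settle the problem for almost every system with power-law traffic.

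We determine the range of tail exponents for which the nominal test has this property.

### 1.1. Our Contributions

We consider single-hop networks with rates in the interior of the capacity region, and independent i.i.d. arrival streams. Let $\gamma>0$ be the smallest tail exponent, capped at one.

- **A criterion for specific systems.** For power-law traffic, rates outside finitely many hyperplanes, and $p<\gamma(2+\gamma)$, the $p$th moment of a queue is bounded if and only if the nominal JF condition holds with budget $p$. Delay stability is the case $p=1$, which is covered when $\gamma>\sqrt2-1$. Sufficiency does not need the power-law assumption.
- **Sharpness on an open set of rates.** For every $\gamma\in(0,1)$ and any prescribed budget, there is a network with an open set of rates on which the nominal condition holds with that budget, yet the moment of order $\gamma(2+\gamma)$ is unbounded. Thus the threshold $\sqrt2-1$ cannot be lowered by discarding a null set of rates.
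- **Two conjectures fail.** In the same networks, on an open set of rates, the nominal condition holds and robust delay stability does not. This disproves the generic equivalence conjecture of [11]. It also disproves the conjecture that constant rate perturbations suffice in the robust JF condition. One heavy-tailed queue and one jump are enough.

The second and third results require a coincidence that ought to be exceptional: several events in a fluid trajectory must be exactly simultaneous. Our construction keeps them simultaneous when all arrival rates are perturbed independently.

### 1.2. Related Works

The principle that rare events arise from the cheapest collection of big jumps is developed in [10]. It is applied to networks with fixed service and routing in [5], and to multiserver queues in [6]. The resulting exponents are sums of input exponents.

Blanchet and Murthy [2] identified a second mechanism in the half-loaded two-server queue. There, one very large job opens a period so long that ordinary fluctuations produce a large delay. Our lower bound uses this mechanism. In [2], however, it requires an exactly critical load. Here it determines the tail behavior on an open set of rates.

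Our upper bound relies on the sensitivity theorem of [13], as does the proof in [11]. Its new ingredient is a bound on the time a queue can spend near a given level (Lemma 5). Lemma 6 is a variant of the perceptron boundedness theorem [3], proved with a Lyapunov function of the type used for polyhedral hysteresis operators [8]. The idea of cancelling an unknown constant drift by reversing the accumulated state comes from the spin echo [7].

### 1.3. Outline

Section 2 describes the model, and Section 3 states the results. Section 4 proves the moment bound. Sections 5 and 6 construct the counterexample, and Section 7 proves the stochastic lower bounds. Section 8 lists open problems. The longer proofs of lemmas are in Appendices A and B.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $\partial g$ for the subdifferential of a convex function $g$. Time derivatives are right derivatives. The positive constants $c$ and $C$ may change from line to line. We set $\infty\cdot0=0$. Numbering in [11] refers to the arXiv version.

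## 2. The model

### 2.1. Network model and the Max-Weight policy

There are $\ell$ queues and a finite set $\mathcal M\subset\mathbb R_+^\ell$ of service vectors, closed under setting entries to zero. Starting from $Q(0)=0$,
$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\mathcal M(Q(t)),$$
where $\mathcal M(x)=\operatorname{argmax}_{\mu\in\mathcal M}\mu\cdot x$. Ties are broken by a fixed ordering. Lemma 6 shows that this choice is immaterial.

The arrivals $A_j(t)\ge0$ are independent over $j$ and $t$, and identically distributed over $t$. Their mean $\lambda$ lies in the interior of $\operatorname{conv}(\mathcal M)$. The tail exponents
$$\gamma_j=\sup\{g:\mathbb E[A_j(0)^{1+g}]<\infty\}$$
are assumed to lie in $(0,\infty]$, and we put $\gamma=\min\{1,\gamma_1,\dots,\gamma_\ell\}$. The traffic is *power-law* if $\mathbb P(A_j(0)>x)\sim c_jx^{-1-\gamma_j}$, with $c_j>0$, whenever $\gamma_j<\infty$.

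Fix a queue $m$. It is *delay stable* if $\sup_t\mathbb E[Q_m(t)]<\infty$.

### 2.2. Fluid and jumping fluid models

A *fluid trajectory* is a nonnegative solution of $\dot q\in\lambda-\operatorname{conv}\mathcal M(q)$. We use three standard properties [4, 12, 13].

- **(F1)** There is a unique trajectory from each initial state. The distance between two trajectories is nonincreasing. Scaling time and space by the same factor preserves trajectories.
- **(F2)** Trajectories are piecewise linear, their velocities belong to a finite set, and their speed strictly decreases at each breakpoint.
- **(F3)** For some $\zeta>0$, the norm $\|q\|$ decreases at rate at least $\zeta$ whenever $q\ne0$.

For (F2), the velocity is right-continuous and is the unique element of minimum norm in $\lambda-\operatorname{conv}\mathcal M(q)$. At a breakpoint, the previous velocity still belongs to this set. Property (F3) holds because $\lambda$ is interior.

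A *JF trajectory* is zero before time $0$, has finitely many upward jumps, and follows the fluid dynamics between them. Its *cost* is $\sum_j\gamma_jn_j$, where $n_j$ counts the jumps of $q_j$.

**Definition 1 (Nominal JF condition).** Condition $\mathrm{JF}_p$ holds if $q_m\equiv0$ along every JF trajectory of cost at most $p$.

Condition $\mathrm{JF}_1$ is called 0-RJF in [11]. It has two variants there.

- C-RJF requires $\mathrm{JF}_1$ at every rate in some neighborhood of $\lambda$.
- RJF requires, for some $\epsilon>0$, that $q_m\equiv0$ along all *$\epsilon$-JF trajectories* of cost at most one. These may use any piecewise constant rate within $\epsilon$ of $\lambda$.

Queue $m$ is *robustly delay stable* (RDS) if it is delay stable for all arrival processes with independent entries, the given tail exponents, and possibly time-varying means in some fixed neighborhood of $\lambda$. Theorem 5.1 of [11] states that RDS is equivalent to RJF.

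### 2.3. Plateau-free rates

**Definition 2.** The rate $\lambda$ is *plateau-free* if no fluid trajectory has $q_m$ equal to a positive constant on a time interval of positive length.

**Lemma 1.** *The rates that are not plateau-free lie in finitely many hyperplanes.*

*Proof.* Take a subinterval of a plateau on which $q$ is linear and $\mathcal G=\mathcal M(q)$ is constant. Let $P$ be the orthogonal projection onto
$$\{x:(\mu-\nu)\cdot x=0\text{ for all }\mu,\nu\in\mathcal G\}.$$
Since $q=Pq$, we have $\dot q=P(\lambda-\mu)$ for any $\mu\in\mathcal G$. Since $q_m>0$, we have $Pe_m\neq0$. Thus $\dot q_m=0$ places $\lambda$ in the hyperplane $(Pe_m)\cdot(\lambda-\mu)=0$. There are finitely many sets $\mathcal G$. ∎

## 3. Main results

The assumptions of Section 2.1 are in force.

**Theorem 1.** *Let $p>0$.*

*(a) If $\lambda$ is plateau-free, $p<\gamma(2+\gamma)$, and $\mathrm{JF}_p$ holds, then $\sup_t\mathbb E[Q_m(t)^p]<\infty$.*

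*(b) If the traffic is power-law and $\mathrm{JF}_p$ fails, then $\sup_t\mathbb E[Q_m(t)^p]=\infty$.*

Part (b) is the standard direction. A version for $p=1$ is stated in [11, Appendix A.4].

**Theorem 2.** *For every $n\ge1$, there is a network with distinguished queues $m$ and $h$, a set $\mathcal N$ of $2n$ further queues, and a nonempty open set $U$ of plateau-free rates in the interior of the capacity region, such that the following hold for every $\lambda\in U$.*

*(a) If a JF trajectory jumps only at $h$ and at fewer than $n$ of the queues in $\mathcal N$, then $q_m\equiv0$.*

*(b) For every $\epsilon>0$, some $\epsilon$-JF trajectory with a single jump, at $h$, makes $q_m$ positive.*

*(c) Suppose the traffic is power-law, with exponent $\gamma\in(0,1)$ on $\mathcal N\cup\{h\}$ and infinite exponents elsewhere. Then $\sup_t\mathbb E[Q_m(t)^{\gamma(2+\gamma)}]=\infty$.*

**Corollary 3 (The threshold).** *Consider power-law traffic.*

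*(a) If all tail exponents exceed $\sqrt2-1$, then in every network and at every plateau-free rate, queue $m$ is delay stable if and only if $\mathrm{JF}_1$ holds.*

*(b) For every $\gamma\in(0,\sqrt2-1]$, there is a network with tail exponents in $\{\gamma,\infty\}$, and an open set of rates on which $\mathrm{JF}_1$ holds and queue $m$ is delay unstable. On that set, $\sup_t\mathbb E[Q_m(t)^p]<\infty$ if and only if $p<\gamma(2+\gamma)$.*

*Proof.* We have $\gamma(2+\gamma)>1$ exactly when $\gamma>\sqrt2-1$, so (a) follows from Theorem 1. For (b), take $n>1/\gamma$ in Theorem 2. Then $\mathrm{JF}_p$ holds for all $p\le1$, and Theorems 1(a) and 2(c) apply. ∎

**Corollary 4 (Two conjectures of [11, Appendix A.3]).** *Take $n=1$ in Theorem 2, with $\gamma_h\in(0,1]$ and all other exponents infinite. Throughout $U$, the conditions 0-RJF and C-RJF hold, while RJF and RDS fail. If $\gamma_h>\sqrt2-1$, queue $m$ is nevertheless delay stable for all i.i.d. traffic with these exponents and with mean in $U$.*

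*Proof.* Combine Theorem 2(a),(b), the openness of $U$, Theorem 5.1 of [11], and Theorem 1(a). ∎

### 3.1. Some intuition

Write $\alpha=1+\gamma$. Bursts of size $M$ arrive at rate $M^{-\alpha}$. While one is cleared, the remaining traffic fluctuates by about $M^{1/\alpha}$. If the fluid trajectory touches the boundary of the region where queue $m$ grows, these fluctuations can raise $Q_m$ to order $M^{1/\alpha}$.

Without plateaus, the queue stays that high for only about $M^{1/\alpha}$ slots. The contribution to its $p$th moment is therefore $M^{(p+1)/\alpha-\alpha}$. This is summable over dyadic $M$ exactly when $p<\alpha^2-1=\gamma(2+\gamma)$.

Theorem 1(a) shows that nothing worse can happen. Theorem 2 shows that the contact with the boundary need not disappear when the rates are perturbed.

## 4. Proof of Theorem 1(a)

### 4.1. Outline of the proof

We first bound $Q_m(t)$ by the fluctuation of the recent input, after deleting a set of arrivals that the JF budget can pay for. We then show that $Q_m$ rarely attains this bound. This controls time averages, and a coupling argument gives a bound at each time. Lemmas 3–6 are proved in Appendix A.

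Choose $\alpha\in(1,1+\gamma)$ with $p+1<\alpha^2$. A set $\mathcal J$ of pairs $(j,t)$ is *admissible* if $\sum_{(j,t)\in\mathcal J}\gamma_j\le p$.

A minimal inadmissible set has at most $p/\gamma+1$ elements. We can therefore choose finite $\alpha_j\in[\alpha,1+\gamma_j)$ and $\kappa>p$ such that
$$\sum_{(j,t)\in\mathcal J}(\alpha_j-1)\ge\kappa\qquad\text{for every inadmissible }\mathcal J.\tag{1}$$
By Markov's inequality, $\mathbb P(A_j(0)>y)\le Cy^{-\alpha_j}$.

### 4.2. Sensitivity of Max-Weight dynamics

Let $A^{\mathcal J}$ be the arrival sequence with the entries in $\mathcal J$ replaced by zero. For an interval $I$ of slots, define
$$F(I;\mathcal J)=1+\max_{I'\subset I}\Big\|\sum_{t\in I'}\big(A^{\mathcal J}(t)-\lambda\big)\Big\|,$$
where $I'$ ranges over subintervals. Put
$$F(I)=F(I;\emptyset),\qquad R(I)=\min_{\mathcal J\text{ admissible}}F(I;\mathcal J).$$
These quantities increase with $I$. The von Bahr–Esseen inequality [1] and Doob's inequality give, for nonempty $I$,
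$$\mathbb P(F(I)>x)\le C|I|x^{-\alpha}.\tag{2}$$

Theorem 2 of [13], combined with (F1), states that on every sample path and for every fluid trajectory $q$,
$$\|Q(t)-q(t)\|\le\|Q(s)-q(s)\|+CF([s,t)),\qquad s\le t.\tag{3}$$

**Lemma 2.** *Let $q$ follow the fluid dynamics on $[s,t]$, except for a jump $A_j(\tau)e_j$ at time $\tau+1$ for each $(j,\tau)\in\mathcal J$. At all integer times in $[s,t]$,*
$$\|Q-q\|\le\|Q(s)-q(s)\|+C(1+|\mathcal J|)F([s,t);\mathcal J).$$

*Proof.* Apply (3) between the slots that occur in $\mathcal J$. During each such slot, $Q-q$ changes by at most $C+\|A^{\mathcal J}(\tau)\|\le CF([s,t);\mathcal J)$. ∎

### 4.3. Fluctuations of the arrival process

**Lemma 3.** *There exist $\varepsilon>0$ and a power of two $M_0$ with the following property. For each $t$, there is a random power of two $M(t)\in[M_0,\max\{M_0,2t\}]$ such that, with $I=[t-M(t),t)\cap\mathbb Z_+$:*

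*(a) $\|Q(t)\|\le CM(t)+CF(I)$;*

*(b) if $M(t)>M_0$, then $F(I)>\varepsilon M(t)$;*

*(c) if $\mathrm{JF}_p$ holds, then $Q_m(t)\le CR(I)$.*

By (b) and (2), $\mathbb P(M(t)>M)\le CM^{1-\alpha}$. Together with (a), this gives a constant $R_0$ such that
$$\mathbb P(\|Q(t)\|\le R_0)\ge\tfrac12\qquad\text{for all }t.\tag{4}$$
This conclusion uses only the assumptions of Section 2.1.

**Lemma 4.** *Let $0<k<1+\kappa$ and $\eta>0$. For all $M\ge M_0$ and all intervals $I$ with $|I|\le2M$,*
$$\mathbb E\big[R(I)^k;\,F(I)>\varepsilon M\big]\le CM^{\eta}\big(M^{k/\alpha+1-\alpha}+M^{k-\kappa}\big).$$

The first term corresponds to one burst followed by ordinary fluctuations. The second corresponds to an inadmissible set of bursts.

### 4.4. The time spent near a level

**Lemma 5.** *If $\lambda$ is plateau-free, there exist $\varepsilon_1,C>0$ with the following property. Consider an interval made of consecutive blocks of $y$ slots, and let $N$ be the number of blocks with $F>\varepsilon_1y$. Then the interval contains at most $Cy(1+N)$ times $t$ with $y<Q_m(t)\le2y$.*

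The bound does not depend on the length of the interval or on the initial state.

### 4.5. Bounding time averages

Fix a power of two $M>M_0$ and an interval $B$ of $M$ slots. Let $I$ consist of $B$ and the preceding $M$ slots, truncated at time zero. Put $\mathcal E=\{F(I)>\varepsilon M\}$.

For $y=1,2,4,\dots,M$, let $N_y$ be the count in Lemma 5 for the interval $B$. Set $N_y=0$ for larger powers of two. Lemmas 3 and 5 give
$$\sum_{t\in B}Q_m(t)^p\,\mathbb 1\{M(t)=M\}\le\mathbb 1_{\mathcal E}\Big(M+C\sum_yy^{p+1}(1+N_y)\,\mathbb 1\{y\le CR(I)\}\Big).\tag{5}$$

By (2), $\mathbb P(\mathcal E)\le CM^{1-\alpha}$, and $N_y$ is binomial with mean at most $CMy^{-\alpha}$. Each of its $L^r$ norms is therefore $O(1+My^{-\alpha})$. For any fixed $\delta\in(0,1)$ and any event $\mathcal A$, Hölder's inequality gives
$$\mathbb E[1+N_y;\mathcal A]\le C(1+My^{-\alpha})\,\mathbb P(\mathcal A)^{1-\delta}.$$

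The first term in (5) and the levels $y\le M^{1/\alpha}$ thus contribute at most
$$CM^{1-\alpha+O(\delta)}\big(M+M^{(p+1)/\alpha}\big)$$
to the expectation. For $y>M^{1/\alpha}$, apply Markov's inequality to $R(I)^k\mathbb 1_{\mathcal E}$, with $k=(p+1)/(1-2\delta)$. For small $\delta$, we have $k<1+\kappa$ and $k(1-\delta)>p+1$. By Lemma 4, these levels contribute at most
$$C\,\mathbb E[R(I)^k;\mathcal E]^{1-\delta}\le CM^{O(\delta)}\big(M^{(p+1)/\alpha+1-\alpha}+M^{p+1-\kappa}\big).$$
Recall that $\alpha>1$, $p+1<\alpha^2$, and $p<\kappa$. For small $\delta$, the expectation of (5) is therefore at most $CM^{1-\nu}$, for some $\nu>0$.

For $t<T$, only scales $M\le2T$ and the scale $M_0$ occur. The interval $[0,T)$ is covered by at most $3T/M$ intervals of length $M\le 2T$. The scale $M_0$ contributes a bounded amount per slot, by Lemmas 3(c) and 4. Summing over scales gives
$$\frac1T\sum_{t<T}\mathbb E[Q_m(t)^p]\le C.\tag{6}$$

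### 4.6. Bounding $\mathbb E[Q_m(t)^p]$

**Lemma 6.** *Two Max-Weight processes driven by the same arrivals, with arbitrary tie-breaking, satisfy*
$$\|Q(t)-Q'(t)\|\le\|Q(s)-Q'(s)\|+C,\qquad s\le t.$$

Let $Q'$ start empty at time $s$. Then $Q'(s+t)$ has the law of $Q(t)$ and is independent of $Q(s)$. By (4) and Lemma 6,
$$\tfrac12\mathbb E[Q_m(t)^p]\le\mathbb E\big[(Q_m(s+t)+C)^p\big].$$
Average over $s<T$, let $T\to\infty$, and use (6). The resulting bound is independent of $t$, which proves Theorem 1(a). ∎

## 5. Timers that cancel an unknown drift

### 5.1. Outline of the construction

We first work with signed coordinates $z$ and a prescribed sequence of convex potentials $g_j$, called *modes*:
$$\dot z\in u-\partial g_j(z).\tag{7}$$
The small constant vector $u$ represents the unknown arrival rates. Section 6 realizes this system in a network.

The state space is $\mathbb R^d$, with $d=4n+6$. It is the orthogonal sum of two *pacer* planes and $2n+1$ *timer* planes, indexed by $i=-n,\dots,n$. In each timer plane, write $e=(1,0)$, and let $y_i$ be the first coordinate.

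The evolution has stages $k=0,\dots,21$. Each stage projects the state onto a subspace $L_k$ and lets it drift there. The pacer ends stages $1,\dots,20$, and their durations satisfy linear relations that do not depend on $u$. The timers use these relations to reverse their accumulated drift exactly. As a result, all the $y_i$ reach zero together in the last stage.

### 5.2. The subspaces and velocities

Choose unit vectors $n_1,n_2$, one in each pacer plane. Let $n_{k+2}$ be the rotation of $n_k$ by $120^\circ$ within its plane. Then $n_{k+6}=n_k$ and $n_k\cdot n_{k+2}=n_k\cdot n_{k+4}=-\frac12$. Put $\beta_k=r^k$, for a small $r>0$.

Let $\sum_{j=0}^3\pi_jX^j$ be the polynomial with $\pi_0=1$ and roots $2^{-6}$, $2^{-6}r^6$, and $2^{-6}r^{12}$. For a small $\delta_1>0$, set
$$\omega_{1+6j}=\delta_1\pi_j,\qquad\omega_{2+6j}=2\delta_1\pi_j,\qquad j=0,1,2,3,$$
and let all other $\omega_k$ be zero.

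Define vectors $p_k=(\xi_k,\omega_k)$ backwards from $p_{21}=e$, by requiring $p_k\cdot(p_{k+1}-p_k)=0$. This is the equation
$$\xi_k^2-\xi_k\xi_{k+1}+\omega_k(\omega_k-\omega_{k+1})=0.$$
For $k=20,\dots,2$, take the root near $1$, which exists when $\delta_1$ is small. For $k=1$, the constant term is $-\delta_1^2$, and we take the negative root. Finally, take $\xi_0=\xi_1<0$. All $p_k$ are nonzero, and
$$p_{k+1}\cdot x=p_k\cdot x\qquad\text{for }x\in\mathbb Rp_k.\tag{8}$$

Timer $i$ has nominal drift $b_i=b\,(1,i\iota)$, with $b,\iota>0$ small. For $0\le k\le21$, define a subspace $L_k$ and a velocity $v_k\in L_k$ as follows.

- In timer plane $i$, the subspace is $\mathbb Rp_k$, and $v_k$ is the projection of $b_i$ onto it.
- In the pacer, for $k\ge1$, the subspace is spanned by $n_k$ and $n_{k+3}$, and $v_k=\beta_kn_k+\beta_{k+3}n_{k+3}$.
- In the pacer, for $k=0$, the subspace is $\mathbb Rn_1$, and $v_0=-\sigma n_1$, with $\sigma>0$ small.

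For $1\le k\le20$, let $w_k$ have timer components $b_i$, and pacer component determined by
$$n_k\cdot w_k=\beta_k/2,\qquad n_l\cdot w_k=\beta_l\quad\text{for }l=k+1,\,k+3,\,k+4.$$
Its projection onto $L_k$ is $v_k-\frac12\beta_kn_k$, and its projection onto $L_{k+1}$ is $v_{k+1}$.

The component of $w_k$ orthogonal to $L_k$ has squared norm $\beta_k^2(\frac1{12}+O(r))+O(b^2)$. Choosing first $r$ and then $b$ small, we obtain
$$(v_k-w_k)\cdot v_k=\beta_k^2/2,\qquad(v_k-w_k)\cdot w_k\ge\beta_k^2/10.\tag{9}$$

### 5.3. The modes and their schedule

Take an orthonormal basis of $L_k^\perp$ with each vector in a single plane. Let $|z|_k$ be the sum of the absolute values of the coordinates of $z$ along this basis. With $\eta$ small and $K$ large, define
$$\begin{aligned}
g_0(z)&=K\|z\|_1,\\
g_1(z)&=-v_0\cdot z+\eta|z|_0,\\
g_{2k}(z)&=-v_k\cdot z+K|z|_k,&&1\le k\le21,\\
g_{2k+1}(z)&=\max\{-v_k\cdot z+\eta|z|_k,\ -w_k\cdot z\},&&1\le k\le20.
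\end{aligned}$$

The nominal stage durations are $\bar s_0>0$, $\bar s_1=\sigma\bar s_0/\beta_1$, and $\bar s_{k+1}=r^2\bar s_k/2$ for $k\ge1$. Put
$$\bar\theta_0=2\bar s_0,\qquad\bar\theta_k=\bar\theta_{k-1}+\bar s_k,\qquad\tau=\bar\theta_{20}-\sum_{k=0}^{20}\bar s_k\xi_k.$$
Because $\xi_0<0$, a small $\sigma$ gives $\tau>\bar\theta_{20}$. Choose $\bar s_0$ so that $\tau=1/6$.

Mode $0$ starts at time $0$. Mode $j\ge1$ nominally starts at time $t_j$, where $t_1=\bar s_0$, $t_2=\bar\theta_0$, and
$$t_2<t_3<\bar\theta_1<t_4<t_5<\bar\theta_2<\dots<t_{41}<\bar\theta_{20}<t_{42}<\tau.$$

**Lemma 7.** *The constants can be chosen so that the following holds for some $\varepsilon_0>0$. Suppose $z$ follows (7) through modes $0,\dots,42$, with switching times $t_j'$, and*
$$\epsilon':=\|u\|+\max_j|t'_j-t_j|\le\varepsilon_0.$$
*Allow finitely many jumps in direction $-e$ in the timer planes. Call a plane* clean *if it has no jumps up to $t'_{42}$ and its component initially has norm at most one. Let $(c_i,c_i')$ be $b_i$ plus the component of $u$ in timer plane $i$.*

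*(a) There are numbers $\tau'$ and $\Delta$ such that every clean timer satisfies*
$$y_i(t'_{42})=c_i(t'_{42}-\tau')+c_i'\Delta.$$

*(b) If all planes are clean, then $\Delta=0$ and $\tau'=\tau+O(\epsilon')$.*

The proof is in Appendix B.1. Part (b) gives the exact coincidence. Part (a) describes the clean timers when jumps in other timers have disturbed the pacer.

## 6. Proof of Theorem 2(a) and (b)

### 6.1. The network

The queues are $q_m,q_h,q_1,q_2$, and a pair $q_a^+,q_a^-$ for each coordinate $a$ of $z$. We set
$$z_a=(q_a^+-q_a^-)/\sqrt2.$$
The set $\mathcal N$ consists of the queues $q_a^-$ for the coordinates $y_i$ with $i\ne0$. A jump at one of them moves its timer in direction $-e$.

We use a small $\varepsilon>0$, and then a large $\Lambda\ge1/\varepsilon$. In this section and in Appendix B.2, the constants in $O(\cdot)$ do not depend on $\varepsilon$, $\Lambda$, or the trajectory.

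With $\chi=b/4$, attach queue $m$ to the modes by setting
$$\begin{aligned}
\hat g_j&=g_j+q_m\qquad(j<42),\\
\hat g_{42}&=g_{42}+\max\{q_m,\chi y_0\}+\sum_{i\ne0}\max\{0,q_m+\chi y_i\}.
\end{aligned}$$
Let $C_0$ be twice a common Lipschitz constant of these functions.

Let $E$ be the total content of the first-coordinate pairs of the timers $i\neq0$, minus the total content of their second-coordinate pairs. Put $N=5+8d$ and $H=\Lambda\sqrt{6N}$. Define
$$\begin{aligned}
S&=(2q_1-q_2)/\Lambda,\\
T&=(q_1-q_2+C_0E)/\Lambda,\\
\Phi_j&=\hat g_j+\Lambda\sum_{l=1}^j(T-t_lS),\\
W&=\max\big\{0,\ q_m+\Lambda(T-(\tau+\varepsilon)S),\ q_m+q_h-\varepsilon HS\big\},\\
G_0&=\Lambda\Big(2q_1+3q_2+4\sum_a(q_a^++q_a^-)\Big),\\
G&=G_0+\max_j\Phi_j+W,\\
f&=Hq_h+\max\{Hq_h+q_m,\ G\}.
\end{aligned}$$

Expand $f$ as a maximum of linear functions, which we call its *pieces*. The coefficients in $\max_j\Phi_j+W$ are $O(1)$, and those of $q_m$ and $q_h$ are nonnegative. Hence all pieces have nonnegative coefficients when $\Lambda$ is large.

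Let $\mathcal M$ consist of these coefficient vectors and all vectors obtained from them by zeroing entries. Then $f(q)=\max_{\mu\in\mathcal M}\mu\cdot q$ on $\mathbb R^\ell_+$.

Let $\lambda^0_m=\frac12$, $\lambda^0_h=1$, and $\lambda^0_j=\Lambda$ for the other queues. Let $U$ be the open ball of radius $1/\Lambda$ about $\lambda^0$, with the hyperplanes of Lemma 1 removed. Any piece that uses $\Phi_0$ serves every queue faster than its arrival rate. Thus $U$ lies in the interior of the capacity region.

The terms of $f$ have the following roles. A burst at $h$ *pauses* service to all queues except $h$ and $m$. The functional $S$ measures the length of the pause, and $T$ measures the running time after it. The modes change when $T\approx t_jS$. The term $E$ prevents jumps in $\mathcal N$ from reversing these changes. Finally, $W$ serves queue $m$ unless the recent history was a pause followed by one complete run.

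### 6.2. The fluid dynamics

Along a JF trajectory, there is a piecewise constant convex combination $\bar\mu$ of maximal pieces such that $\dot q_j\ge\lambda_j-\bar\mu_j$, with equality when $q_j>0$. Let $\rho$ be the weight that $\bar\mu$ puts on the branch $G$. Then
$$\begin{gathered}
\bar\mu_1=\rho(2\Lambda+O(1)),\qquad\bar\mu_2=\rho(3\Lambda+O(1)),\\
\bar\mu_a^\pm=\rho(4\Lambda+O(1)),\qquad\bar\mu_h=(2-\rho)H+O(1).
\end{gathered}\tag{10}$$

The functions $G_0,S,T,W$ depend on each pair only through its sum. Therefore, when $\rho=1$, all pair queues are positive, and $\Phi_j$ is the unique maximizer, we have
$$\dot z\in u-\partial_z\hat g_j,\qquad u=z(\lambda),\qquad\|u\|\le1/\Lambda.$$

**Lemma 8.** *Let a JF trajectory jump only in $\mathcal N\cup\{h\}$. Suppose that $W=0$ at time $t$, and that $q_m(t)=\max_{s\le t}q_m(s)>0$. Then $S(t)>0$. After rescaling so that $S(t)=1$, there is a time $t_0=t-\tau+O(\varepsilon)$ with the following properties.*

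*(a) On $(t_0,t)$, we have $\rho=1$, and all pair queues are positive.*

*(b) On this interval, the maximizer of $\Phi_j$ runs through $0,\dots,42$ in order. It is unique except at the switching times, which are $t_0+t_j+O(\varepsilon)$.*

*(c) At time $t_0$, each plane whose queues never jump has a component of norm $O(\varepsilon)$.*

The proof is in Appendix B.2.

### 6.3. Constant rates keep queue $m$ empty

Take a trajectory as in Theorem 2(a), and suppose that $t^*=\inf\{s:q_m(s)>0\}$ is finite. By (F2), $q_m$ increases linearly just after $t^*$.

The coefficients of $q_m$ in the pieces are nonnegative integers, and $\lambda_m<1$. Hence, throughout some interval $(t^*,t]$, a maximal piece gives queue $m$ no service. By the definition of $f$, this forces
$$W=0,\qquad\Phi_{42}\text{ maximal},\qquad y_0>0,\qquad y_i<0\quad(i\ne0).$$

Apply Lemma 8 at time $t$, and measure time from $t_0$. For small $\varepsilon$, Lemma 7 applies. Since $\Phi_{42}$ is maximal on $(t^*,t]$, we have $t^*\ge t'_{42}$.

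In mode 42, a timer that never jumps satisfies $0<c_i-\chi\le\dot y_i\le c_i$. For such a timer with $i\ne0$, it follows that $y_i<0$ throughout $[t'_{42},t]$. Since $q_m=0$ until $t^*$, we have $\dot y_i=c_i$ on $(t'_{42},t^*)$. Timer $0$ never jumps, so Lemma 7(a) gives
$$c_0(t^*-\tau')+c_0'\Delta\ \ge\ y_0(t^*)\ \ge\ 0\ >\ y_i(t^*)=c_i(t^*-\tau')+c_i'\Delta.$$
Dividing by $c_0$ and $c_i$, respectively, we obtain
$$\Delta\Big(\frac{c_0'}{c_0}-\frac{c_i'}{c_i}\Big)>0.\tag{11}$$

Now $c_i'/c_i=i\iota+O(1/\Lambda)$. Fewer than $n$ timers jump, so (11) holds for some $i>0$ and for some $i<0$. This is impossible, and Theorem 2(a) follows. ∎

### 6.4. A small extra input makes queue $m$ positive

**Lemma 9.** *For each $\lambda\in U$, there exist $a_0,c,\delta_0>0$ and an interval $I_0\subset(1,2)$ with the following property. Let $h$ receive a jump of size $a_0$ at time zero. During $I_0$, give each queue in $\mathcal N$ an extra input totaling between $\delta$ and $2\delta$, as a jump or at a constant rate. If $\delta\le\delta_0$, then $\max_{t\le2}q_m(t)\ge c\delta$.*

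*Proof.* Let $\Gamma=Hq_h+q_m-G$, which is positive just after the first jump. By (10), whenever $q_h>0$,
$$\dot\Gamma\le-H^2+3N\Lambda^2+O(\Lambda)<0.$$
Moreover, $\Gamma<0$ when $q_h=0$ and $q_1>0$, and extra input can only decrease $\Gamma$. Thus there is one pause, followed by $\rho=1$ for as long as $q_1>0$.

Choose $a_0$ so that the pause has length one, and let $s$ be the time since its end. At $s=0$, we have $q_m=0$, $q_h=\tau H+O(1)$, and $q_j=\lambda_j$ for the other queues. In particular, $z=u$. Let $I_0$ correspond to the middle third of $s\in[t_{42},\tau]$, and take $\delta_0=\min\{1,b\varepsilon\}$.

For $s\le\frac14$, the pair queues and $q_1,q_2$ stay positive, and $z$ and $q_m$ are $O(1)$. Also,
$$S=1+O(1/\Lambda),\qquad T=s+O(1/\Lambda),\qquad q_h\le H(\tau-s)^++O(1).$$
Each difference $\Phi_j-\Phi_{j-1}$ increases at rate $\Lambda+O(1)$ and, by the choice of $C_0$, does not decrease at jumps. The modes therefore occur in order, with switching times $t_j+O(1/\Lambda)$.

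Lemma 7(b) gives $\Delta=0$ and $\tau'=\tau+O(1/\Lambda)$. For large $\Lambda$, the second and third entries of $W$ are negative whenever $|s-\tau|\le\varepsilon/2$.

Timer $0$ reaches zero at $s=\tau'$. From then on,
$$y_0\ge\tfrac b2(s-\tau'),\qquad y_i\le2b(s-\tau')-\delta/\sqrt2\quad(i\ne0).$$
For $s-\tau'\in[\delta/(8b),\delta/(4b)]$, we thus have $y_0\ge\delta/16$ and $y_i\le-\delta/16$. During this interval, queue $m$ receives no service whenever $q_m<\chi\delta/16$. It therefore reaches at least $\min\{\chi\delta/16,\ \lambda_m\delta/(8b)\}$. ∎

Given $\epsilon>0$, supply the extra input at a constant rate and take $\delta$ small. The result is an $\epsilon$-JF trajectory with a single jump, which proves Theorem 2(b). ∎

## 7. Proofs of the stochastic lower bounds

By Fatou's lemma, $\sup_t\mathbb E[Q_m(t)^p]=\infty$ follows from
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(Q_m(t)>x)\ge cx^{-p}\qquad\text{for all large }x.\tag{12}$$

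### 7.1. Emulating a JF trajectory

Let $I$ be an interval of slots starting at $s$, with disjoint subintervals $I_1,\dots,I_k$. Choose queues $j_l$, a level $y$, and size ranges $Z_l\subset(y+\|\lambda\|,\infty)$. For $\mathcal J=\{(j_l,t_l)\}$ with $t_l\in I_l$, consider the event
$$\big\{\|Q(s)\|\le R_0,\quad F(I;\mathcal J)\le y,\quad A_{j_l}(t_l)\in Z_l\text{ for all }l\big\}.$$
Its conditions are independent. Different sets $\mathcal J$ give disjoint events, because every arrival outside $\mathcal J$ is at most $y+\|\lambda\|$.

Suppose that $\mathbb P(F(I;\mathcal J)\le y)\ge\frac12$ for each such $\mathcal J$. By (4), the union of these events has probability at least
$$\frac14\prod_{l=1}^k|I_l|\,\mathbb P(A_{j_l}(0)\in Z_l).\tag{13}$$
On this union, Lemma 2 keeps $Q$ within $R_0+Cy$ of the corresponding JF trajectory started at time $s$.

### 7.2. Proof of Theorem 1(b)

After shifting and scaling, there is a JF trajectory of cost at most $p$, with all jumps in $(0,1)$ and with $q_m(1)>0$. By (F1) and boundedness of the velocities, $q(1)$ depends continuously on the jump times and sizes. We may thus let these vary over small intervals, with the time intervals disjoint, while keeping $q_m(1)\ge2c$.

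Scale these intervals by $M$, and take $y=\delta M$ with $\delta$ small. The law of large numbers verifies the hypothesis of (13) for large $M$. Each jump at queue $j$ contributes a factor of at least $cM^{-\gamma_j}$. Hence
$$\mathbb P(Q_m(s+M)>cM)\ge c'M^{-p}\qquad\text{for all }s,$$
which implies (12). ∎

### 7.3. Proof of Theorem 2(c)

Put $\alpha=1+\gamma\in(1,2)$ and $x=M^{1/\alpha}$, and let $|I|=4M$. Truncate the arrivals at a large constant multiple of $x$. With probability at least $3/4$, no arrival in $I$ is affected. The truncated arrivals have total variance $O(x^2)$ and total bias $O(x)$. Kolmogorov's inequality therefore verifies the hypothesis of (13) with $y=K_1x$, for a constant $K_1$.

Fix a small $\upsilon>0$. Require a burst at $h$ in the first $\upsilon M$ slots, with size in $[a_0M,(1+\upsilon)a_0M]$. The corresponding scaled and shifted copies of $I_0$ share an interval of length at least $cM$. Split it into $2n$ equal parts, one for each queue in $\mathcal N$. In each part, require an arrival at that queue with size in $[K_2x,2K_2x]$.

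In (13), the burst at $h$ contributes at least $cM^{-\gamma}$. Each other arrival contributes at least a positive constant, because $Mx^{-\alpha}=1$.

Choose $K_2$ large relative to $K_1$. For large $M$, Lemmas 9 and 2 show that $Q_m$ reaches $2x$ within $3M$ slots on this event. Service rates are bounded, so it then stays above $x$ for at least $cx$ slots. Thus, for every $s$,
$$\frac1{4M}\sum_{s\le t<s+4M}\mathbb P(Q_m(t)>x)\ge cxM^{-1-\gamma}=cx^{-\gamma(2+\gamma)}.$$
This gives (12) with $p=\gamma(2+\gamma)$. ∎

## 8. Discussion

### 8.1. Framing and results

For i.i.d. power-law traffic at generic stable rates, counting big jumps decides delay stability in every single-hop Max-Weight network when all tail exponents exceed $\sqrt2-1$. At or below this value, ordinary fluctuations after one burst can decide it on an open set of rates. Corollary 4 shows, in addition, that robust delay stability can be strictly stronger than delay stability at all nearby constant rates with i.i.d. traffic.

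### 8.2. Open problems

(a) Is there a finite criterion for i.i.d. power-law traffic at generic rates when $\gamma\le\sqrt2-1$? We show that the nominal JF condition is inadequate there, but do not provide a replacement.

(b) Our networks have $8n+16$ queues and specially chosen real service vectors. Can the same phenomenon occur when all service rates are zero or one?

## Appendix A. Proofs of lemmas for Theorem 1(a)

### A.1. Proof of Lemma 3

Write $I_M=[t-M,t)\cap\mathbb Z_+$. Let $M=M(t)$ be the least power of two, at least $M_0$, such that
$$F(I_{2M'})\le2\varepsilon M'\qquad\text{for every power of two }M'\in[M,t).$$
The requirement is vacuous when $M\ge t$, so $M\le\max\{M_0,2t\}$. If $M>M_0$, it fails at $M'=M/2$, which gives (b). If $M\ge t$, parts (a) and (c) follow from Lemma 2 on $[0,t]$.

Suppose $M<t$. Let $C$ be the constant in (3), and take $4C\varepsilon\le\zeta$. We claim that $\|Q(t-M')\|\le2C\varepsilon M'$ for all powers of two $M'\in[M,t)$.

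Use downward induction. At time $(t-2M')^+$, the state is either zero, or has norm at most $4C\varepsilon M'$ with $M'$ slots remaining until $t-M'$. By (F3), the fluid trajectory from this state is zero at $t-M'$. The claim follows from (3). Comparing with the zero trajectory on $[t-M,t]$ now gives (a).

For (c), take an admissible $\mathcal J$ with slots in $I_M$. Let $q$ be the path of Lemma 2, started from $Q(t-M)$. Its initial norm and its jump sizes add up to at most
$$2C\varepsilon M+(p/\gamma)(2\varepsilon M+\|\lambda\|).$$
This is less than $\zeta M$ when $\varepsilon$ is small and $M_0$ is large. By (F3), the path visits zero before time $t$. From then on, it is a shifted JF trajectory of cost at most $p$, so $q_m(t)=0$. Apply Lemma 2 and minimize over $\mathcal J$. ∎

### A.2. Proof of Lemma 4

Consider the levels $y_i=2^iM^{1/\alpha}$, for $i\ge0$. Let $\mathcal J_i$ index the arrivals in $I$ that exceed $y_i$. After deleting these, the total variance is at most $CMy_i^{2-\alpha}\le Cy_i^2$, and the total bias is at most $CMy_i^{1-\alpha}\le Cy_i$. The maximal form of Bernstein's inequality gives
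$$\mathbb P(F(I;\mathcal J_i)>xy_i)\le Ce^{-cx}.$$

Fix a small $\delta\in(0,1-1/\alpha)$. It follows that every moment of
$$Z=\sup_i F(I;\mathcal J_i)/y_i^{1+\delta}$$
is bounded uniformly in $M$. Let $Y$ be the least level $y_i$ for which $\mathcal J_i$ is admissible. Then $R(I)\le ZY^{1+\delta}$.

Let $L$ be the largest level not exceeding $M^{1-\delta}$. Let $\mathcal B$ be the event that some arrival in $I$ exceeds $L$. On $\{F(I)>\varepsilon M\}\setminus\mathcal B$, we have $Y\le M$ and $Z\ge\varepsilon M^{\delta^2}$. The contribution of this event thus decays faster than any power of $M$.

It suffices to prove that, for every $k\in(0,1+\kappa)$,
$$\mathbb E[Y^k;\mathcal B]\le CM^{O(\delta)}\big(M^{k/\alpha+1-\alpha}+M^{k-\kappa}\big).\tag{14}$$
Indeed, Hölder's inequality gives
$$\mathbb E[R(I)^k;\mathcal B]\le C\,\mathbb E\big[Y^{k(1+\delta)^2};\mathcal B\big]^{1/(1+\delta)},$$
and $\delta$ can be arbitrarily small.

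To prove (14), write
$$\mathbb E[Y^k;\mathcal B]\le y_0^k\,\mathbb P(\mathcal B)+\sum_i(2y_i)^k\,\mathbb P(\mathcal J_i\text{ inadmissible},\ \mathcal B).$$
Since $\mathbb P(\mathcal B)\le CML^{-\alpha}$, the first term has the required bound.

Consider a level $y=y_i\le L$. On the event in the sum, $\mathcal J_i$ contains an inadmissible set of at most $p/\gamma+2$ arrivals, one of which exceeds $L$. By independence, the probability is bounded by a sum of boundedly many terms
$$CML^{-\alpha_{j_0}}\prod_{l\ge1}My^{-\alpha_{j_l}},$$
where $j_0,j_1,\dots$ are the queues of that set.

After multiplication by $y^k$, each term is monotone in $y$. At $y=M^{1/\alpha}$, it is at most $CM^{k/\alpha+1-\alpha+O(\delta)}$. At $y=M$, it is at most $CM^{k-\kappa+O(\delta)}$, by (1). There are $O(\log M)$ levels in this range.

For $y>L$, use the terms $C\prod_lMy^{-\alpha_{j_l}}$ instead. Since $\sum_l\alpha_{j_l}\ge1+\kappa>k$, their contributions decay geometrically in $i$. Their sum is at most $CM^{k-\kappa+O(\delta)}$. This proves (14). ∎

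### A.3. Proof of Lemma 5

It suffices to treat a run of consecutive blocks that all have $F\le\varepsilon_1y$. Scale time and space by $y$. Let $X_k$ be the state at the start of block $k$, and let $\varphi$ be the time-one fluid map.

Put $\delta=C\varepsilon_1$. By (3), the fluid trajectory from $X_k$ stays within $j\delta$ of the process during the next $j$ blocks of the run. With $V_k=\|\varphi(X_k)-X_k\|$, property (F1) gives
$$V_{k+1}\le V_k+2\delta.\tag{15}$$

Let $D$ be the number of possible fluid speeds. Each trajectory has fewer than $D$ breakpoints. Since $\lambda$ is plateau-free, there is a $c_0>0$ such that $|\dot q_m|\ge c_0$ whenever $q_m>0$. Choose an integer $K$ with $(K-D)c_0>3$. Then choose $\varepsilon_1$ so that $(8K+2D)\delta$ is smaller than $\frac12$ and than every gap between distinct speeds.

Give block $j$ the *label* $s$ if $s$ is a possible speed and $|V_j-s|\le4K\delta$. A block has at most one label. If the fluid trajectory from $X_k$ is linear on block $j\in[k,k+2K]$, its speed there is the label of that block.

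Among any $D$ consecutive blocks, one is therefore labeled. By (15), a label exceeds the preceding label by at most $(8K+2D)\delta$. Hence the labels are nonincreasing, and they drop fewer than $D$ times.

Suppose the scaled queue $m$ lies in $(1,2]$ at some time in block $k$, and blocks $k-K,\dots,k+K$ belong to the run. Consider the fluid trajectory from $X_{k-K}$. At that time, its $m$th coordinate lies in $[\frac12,\frac52]$. It is linear on one of the first $D$ blocks of this window, and on one of the last $D$.

If these two blocks had the same label, (F2) would make the trajectory linear between them. Its $m$th coordinate would then have a slope of magnitude at least $c_0$ for $K-D$ time units on both sides of block $k$. It would become negative, which is impossible. So the window contains a drop in the labels.

Consequently, at most $(D+1)(2K+1)$ blocks of the run contain a time with $y<Q_m\le2y$. There are at most $N+1$ runs and $N$ other blocks. ∎

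### A.4. Proof of Lemma 6

Let $\bar\mu$ bound all entries of the service vectors. Let $\mathcal U$ consist of the differences of service vectors and the vectors $\pm\bar\mu e_j$.

In each slot, $x=Q-Q'$ first changes by $\mu'-\mu$, and the Max-Weight rule gives $x\cdot(\mu'-\mu)\le0$. Taking positive parts then moves each coordinate of $x$ towards zero by at most $\bar\mu$. Thus $x$ evolves by steps
$$x'=x+\vartheta u,\qquad u\in\mathcal U,\quad0\le\vartheta\le1,\quad x\cdot u\le0.$$

Let $L$ range over the spans of subsets of $\mathcal U$, including $\{0\}$, and let $P_L$ be the orthogonal projection onto $L$. Define
$$V(x)=\max_L\big(\|x-P_Lx\|^2+a_{\dim L}\big).$$
For $u\in\mathcal U\setminus L$, write $\hat u=u-P_Lu$. Choose $0=a_0<a_1<\cdots<a_\ell$ so that, for all such pairs with $\dim L=k$,
$$\|\hat u\|\sqrt{a_{k+1}-a_k}>\|u\|^2+\|u\|\sqrt{a_k}.$$

Let $L$, of dimension $k$, attain the maximum in $V(x')$. If $u\in L$, then $V(x')\le V(x)$ immediately. Otherwise, comparison with $\{0\}$ gives $\|P_Lx'\|\le\sqrt{a_k}$, and comparison with $L+\mathbb Ru$ gives
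$$|x'\cdot\hat u|\ge\|\hat u\|\sqrt{a_{k+1}-a_k}.$$
On the other hand,
$$x'\cdot\hat u=x'\cdot u-(P_Lx')\cdot u\le\|u\|^2+\|u\|\sqrt{a_k}.$$
Hence $x'\cdot\hat u<0$, so $\|x-P_Lx\|\ge\|x'-P_Lx'\|$. Again $V(x')\le V(x)$.

Since $\|x\|^2\le V(x)\le\|x\|^2+a_\ell$, the lemma follows. ∎

## Appendix B. Proofs of lemmas for Theorem 2

### B.1. Proof of Lemma 7

**Each stage ends at a single time.** In mode $2k+1$, with $1\le k\le20$, the second entry of the maximum exceeds the first by
$$D_k=(v_k-w_k)\cdot z-\eta|z|_k.$$
The velocity is a convex combination of $v_k$ and $w_k$, up to an error $O(\eta+\|u\|)$. By (9), $D_k$ is strictly increasing between jumps when $\eta$ and $\varepsilon_0$ are small.

Let $\nu$ be a unit normal to $p_k$ in a timer plane. A jump $-\delta e$ in timer $i$ changes $D_k$ by at least
$$\delta\big[(b_i\cdot\nu)(e\cdot\nu)-\eta|e\cdot\nu|\big].$$
Choose $\iota$ so small that $b_i\cdot\nu$ has the sign of $e\cdot\nu$ whenever the latter is nonzero. For small $\eta$, this change is then nonnegative.

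There is consequently a time $\theta_k\in[t'_{2k+1},t'_{2k+2}]$ such that, within this mode, only the first entry is active before $\theta_k$ and only the second after it. Put $\theta_{-1}=t_1'$, $\theta_0=t_2'$, and $s_k=\theta_k-\theta_{k-1}$.

Between jumps in $[\theta_{k-1},\theta_k]$, the projection of $\dot z$ onto $L_k$ equals that of $u+v_k$. For $k\ge2$, this uses the fact that $w_{k-1}$ projects onto $v_k$.

**Clean planes.** The norm of a clean component grows at rate at most $1+\max_k\{\|v_k\|,\|w_k\|\}$, because the absolute-value terms can only reduce it. Up to time $1$, it is thus bounded independently of $K$.

Choose $K$ so large that mode $0$ brings every clean component to zero, and each mode $2k$ with $1\le k\le20$ brings it into $L_k$. Take $\varepsilon_0<\eta$. Then the component stays in $L_k$ until $\theta_k$. It also stays in $L_0$ throughout mode $1$.

**Part (a).** For a clean timer $i$, the quantity $p_k\cdot z$ increases by $s_k\,p_k\cdot(c_i,c_i')$ during stage $k$. At $\theta_k$, the timer lies in $\mathbb Rp_k$, so (8) lets us replace $p_k$ by $p_{k+1}$. Summing over stages gives
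$$y_i(t'_{42})=\sum_{k=0}^{20}s_k(\xi_kc_i+\omega_kc_i')+(t'_{42}-\theta_{20})c_i.$$
This is (a), with
$$\tau'=\theta_{20}-\sum_{k=0}^{20}s_k\xi_k,\qquad\Delta=\sum_{k=0}^{20}s_k\omega_k.$$

**Part (b).** Put $B_k=\beta_k+n_k\cdot u$, which is positive for small $\varepsilon_0$. At $\theta_0$, the pacer equals $-(\sigma-n_1\cdot u)s_0n_1$.

Suppose inductively that, at $\theta_{k-1}$, the pacer lies in the plane of $n_k$, with $n_k\cdot z=-Y_k$. Suppose also that $\theta_{k-1}$ and $Y_k$ are within $O(\epsilon')$ of $\bar\theta_{k-1}$ and $\beta_k\bar s_k$.

During stage $k$, the coordinate $n_k\cdot z$ increases at rate $B_k$. The coordinate $n_{k+3}\cdot z$ increases from zero at rate $B_{k+3}$. On $L_k$, we have $D_k=\frac12\beta_k\,n_k\cdot z$.

The time $\theta_{k-1}+Y_k/B_k$ is within $O(\epsilon')$ of $\bar\theta_k$. For small $\varepsilon_0$, it lies strictly inside mode $2k+1$, so it equals $\theta_k$. At that time the pacer is $s_kB_{k+3}n_{k+3}$. Hence $Y_{k+1}=\frac12s_kB_{k+3}$, which continues the induction and gives
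$$s_{k+1}=\frac{B_{k+3}}{2B_{k+1}}\,s_k.$$

This product telescopes. For a factor $C_*$ that does not depend on $k$,
$$s_k=C_*\,2^{-k}B_{k+1}B_{k+2},\qquad1\le k\le20.$$
Fix $a\in\{1,2\}$. Since $n_{k+6}=n_k$, the sequence $j\mapsto s_{a+6j}$ is a linear combination of $(2^{-6})^j$, $(2^{-6}r^6)^j$, and $(2^{-6}r^{12})^j$. Therefore
$$\sum_{j=0}^3\pi_js_{a+6j}=0$$
for every permitted $u$. By the definition of the $\omega_k$, we obtain $\Delta=0$. The induction also gives $\tau'=\tau+O(\epsilon')$. ∎

### B.2. Proof of Lemma 8

Since $W=0$ and $q_m>0$ at time $t$, we have $S(t)>0$. After rescaling,
$$q_m(t)+q_h(t)\le\varepsilon H,\qquad T(t)\le\tau+\varepsilon.\tag{16}$$

**Comparing the queues.** Call a pair queue *steady* if it never jumps. For every steady queue $q$,
$$q_2\le\tfrac32q_1,\qquad q\le\tfrac43q_2.$$
Indeed, by (10), each of $q_2-\frac32q_1$ and $q-\frac43q_2$ has derivative at most $-\Lambda/3+O(1)$ whenever it is positive.

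Let $t_-$ be the last time in $[0,t]$ with $q_2=0$. All steady queues vanish then, and $q_1,q_2$ are positive on $(t_-,t]$. Define
$$T_0=q_1(t_-)/\Lambda,\qquad P(s)=\int_{t_-}^s(1-\rho),\qquad J(s)=\int_{t_-}^s\rho.$$
By (10),
$$q_1=\Lambda(T_0+P-J)+O(P+J),\qquad q_2=\Lambda(P-2J)+O(P+J).$$
Since $q_2\ge0$, we have $J\le P$. The normalization $S(t)=1$ then gives $P+J=O(1)$. Thus, on $[t_-,t]$,
$$S=2T_0+P+O(1/\Lambda),\qquad T=T_0+J+C_0E/\Lambda+O(1/\Lambda).\tag{17}$$
Every queue that appears in $G_0$ is at least $\Lambda(P-3J)-O(1)$. Hence
$$G_0\ge N\Lambda^2(P-3J)-O(\Lambda).\tag{18}$$

Let $q$ be steady, and let $\tilde q$ be any pair queue. Whenever $q-\tilde q$ is positive, its derivative is at most $C(\rho+1/\Lambda)$, and jumps can only reduce it. So
$$q-\tilde q\le C(J+1/\Lambda)\qquad\text{on }[t_-,t].\tag{19}$$
In particular, the steady queues are within $O(1)$ of a common level, and the others are not below that level by more than $O(1)$. Up to $O(1)$, the functional $E$ is the total excess of the queues in $\mathcal N$ over this level. Therefore
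$$E\ge-C,\qquad\|z\|\le E+C.\tag{20}$$

**The last pause.** Let $t_0$ be the least time in $[t_-,t]$ such that $\rho=1$ on $(t_0,t)$. Write $P_0=P(t_0)=P(t)$ and $J_0=J(t_0)$.

If $t_0>t_-$, the pause branch is maximal just before $t_0$. At those times, $Hq_h+q_m\ge G\ge G_0+q_m$. Since $N\Lambda^2=\tau H^2$, (18) gives
$$q_h(t_0)\ge\tau H(P_0-3J_0)-O(1).$$
This also holds trivially if $t_0=t_-$. After $t_0$, queue $h$ decreases at rate at most $H+O(1)$. By (16),
$$t-t_0\ge\tau(P_0-3J_0)-\varepsilon-O(1/\Lambda).\tag{21}$$

Insert (21) and $P_0=1-2T_0+O(1/\Lambda)$ into (17), and use $T(t)\le\tau+\varepsilon$. With $\tau=1/6$, we obtain
$$\tfrac23T_0+\tfrac12J_0+C_0E(t)/\Lambda\le2\varepsilon+O(1/\Lambda).$$
By (20), each of $T_0$, $J_0$, and $E(t)/\Lambda$ is $O(\varepsilon)$. It follows that $P_0=1+O(\varepsilon)$ and $t-t_0=\tau+O(\varepsilon)$.

On $[t_0,t]$, we now have $P-3J\ge\frac12-O(\varepsilon)$. All pair queues are therefore positive, which proves (a). Inequality (19) at time $t_0$ proves (c).

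**The order of the modes.** On $[t_0,t]$, the functional $E$ has derivative $O(1)$ and only upward jumps. Hence $E=O(\varepsilon\Lambda)$ throughout. By (16), (20), and the assumption on $q_m$, the same bound holds for $z$ and $q_m$. Using (17), at time $s$,
$$\Phi_j-\Phi_{j-1}=\Lambda\big(s-t_0-t_j+O(\varepsilon)\big).$$

Between jumps, this difference has derivative $\Lambda+O(1)>0$. Jumps at $h$ do not affect it. A jump of size $a$ in $\mathcal N$ raises $\Lambda T$ by $C_0a$ and changes $\hat g_j-\hat g_{j-1}$ by at most $C_0a$, so it cannot decrease the difference.

Each difference thus changes sign exactly once, at a time $t_0+t_j+O(\varepsilon)$. For small $\varepsilon$, these times are correctly ordered and lie in $(t_0,t)$. This proves (b). ∎
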